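# Almost Sure Failure of Norm Convergence for Stochastic Extrapolated Parallel Projections onto Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic extrapolated parallel projection method of Combettes and Madariaga converges almost surely in Euclidean spaces, and almost surely weakly in Hilbert spaces. We show that weak convergence cannot be upgraded to norm convergence, even for linear problems with independent uniform sampling and equal weights. We construct eighteen closed subspaces and a dense set of starting points from which, for every batch size $M\geqslant 2$, the iterates fail to converge in norm with probability one. This holds without relaxation, and for all admissible i.i.d. relaxations that take the value 1 with positive probability, super relaxations included. Capping the extrapolation parameter restores norm convergence. The construction also shows that the randomized Kaczmarz method with uncapped Polyak steps can fail almost surely to converge in norm on a consistent finite system of linear operator equations.**

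***Index Terms*—Convex feasibility, extrapolation, random projections, strong convergence, subgradient projection.**

## I. Introduction

Combettes and Madariaga [3] solve convex feasibility problems by averaging a random block of subgradient projections, extrapolating the average, and applying a random relaxation which may exceed 2. In $\mathbb R^N$, the iterates converge almost surely and in mean with no regularity assumption [3, Theorem 3]. In Hilbert spaces, they converge weakly almost surely, and strongly under additional conditions [4, Section 5]. We ask whether such conditions can be dropped for the following simple class of problems.

**Problem 1** *Let $C_1,\dots,C_p$ be closed vector subspaces of a separable real Hilbert space $H$. Find a point in $Z=\bigcap_{k=1}^pC_k$.*

One might expect a positive answer. The classical counterexamples to norm convergence of projection methods use either a nonlinear set [7] or a specially designed order of projections [9], [10], [13]. Moreover, independently sampled projections solve Problem 1 in norm almost surely. The answer is nevertheless negative. Our example has the following features:

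- The sets are sampled independently and uniformly, the weights are equal, and the projections are exact.
- Norm convergence fails with probability one, from a dense set of starting points.
- The same subspaces and starting points serve for every batch size $M\geqslant2$ and every admissible relaxation law with an atom at 1.
- Extrapolation causes the failure, since any constant cap on it restores norm convergence.

The results are stated in Section II, and the example is constructed in Section III.

## II. Norm convergence of stochastic extrapolated projections

### A. Notation

The scalar product is $\langle\cdot\,|\,\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence. All projectors are orthogonal, and $Q_k=\mathrm{Id}-\operatorname{proj}_{C_k}$. Given a sequence $(x_n)_{n\in\mathbb N}$, we set $\Delta_n=x_{n+1}-x_n$. We use the fact that a trigonometric polynomial of degree at most $d$ is determined by its values at $2d+1$ distinct points of $[0,2\pi[$.

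### B. Algorithm and main results

The following is [3, Algorithm 2] with exact projectors, equal weights, and independent draws.

**Algorithm 2** Let $x_0\in H$, let $M\geqslant1$ be an integer, and let $\rho\in[2,+\infty[$. Let $\lambda$ be a $]0,\rho]$-valued random variable which is *admissible*, i.e., $\mu=\mathsf E(\lambda(2-\lambda))>0$. With all draws independent, iterate

$$
\begin{array}{l}
\text{for } n=0,1,\dots\\
\quad k_{1,n},\dots,k_{M,n}\sim\text{uniform}(\{1,\dots,p\}),\qquad \lambda_n\sim\lambda\\
\quad A_n=\frac1M\sum_{i=1}^MQ_{k_{i,n}}\\
\quad L_n=\langle A_nx_n\,|\,x_n\rangle/\|A_nx_n\|^2\ \text{ if }A_nx_n\neq0,\ \text{ and } L_n=1\text{ otherwise}\\
\quad x_{n+1}=x_n-\lambda_nL_nA_nx_n.
\end{array}
$$

**Theorem 3** *Suppose that $H$ is infinite-dimensional. There exist closed vector subspaces $C_1,\dots,C_{18}$ with $Z=\{0\}$ and a dense set $D\subset H$ with the following property. For every $x_0\in D$, every $M\geqslant2$, and every admissible $\lambda$ such that $\mathsf P[\lambda=1]>0$, the sequence generated by Algorithm 2 satisfies*

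$$x_n\rightharpoonup0\quad\text{and}\quad\lim\|x_n\|>0\qquad\mathsf P\text{-a.s.}\tag{1}$$

In particular, the iterates converge neither in probability nor in mean. The theorem covers $\lambda\equiv1$, as well as super relaxations such as $\mathsf P[\lambda=1]=\mathsf P[\lambda=2.3]=1/2$. Any admissible law is covered once it is mixed with an arbitrarily small mass at 1.

With subgradient projectors, one set per iteration is enough.

**Corollary 4** *Suppose that $H$ is infinite-dimensional. There exist bounded linear operators $B_1,\dots,B_{12}$ on $H$ whose kernels intersect in $\{0\}$, and a dense set $D\subset H$, with the following property. Let $x_0\in D$, let $\lambda$ be as in Theorem 3, draw $k_n\sim\mathrm{uniform}(\{1,\dots,12\})$ and $\lambda_n\sim\lambda$ independently, and iterate*

$$x_{n+1}=x_n-\lambda_n\frac{\|B_{k_n}x_n\|^2}{\|B_{k_n}^*B_{k_n}x_n\|^2}B_{k_n}^*B_{k_n}x_n,\tag{2}$$

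*with $x_{n+1}=x_n$ if $B_{k_n}x_n=0$. Then (1) holds.*

Iteration (2) is [3, Algorithm 2] with $M=1$ and $f_k=\|B_k\cdot\|$.

### C. Capped extrapolation

The next statement adapts known arguments; see [4] and [8, Theorem 3.2].

**Proposition 5** *Suppose that $Z=\{0\}$, let $\Lambda\in[1,+\infty]$, and replace $L_n$ by $\gamma_n=\min\{L_n,\Lambda\}$ in Algorithm 2. Then, almost surely, $\sum_n\|\Delta_n\|^2<+\infty$, $(\|x_n\|)$ converges, and $x_n\rightharpoonup0$. If $\Lambda<+\infty$ or $M=1$, then $\|x_n\|\to0$ almost surely.*

*Proof.* Set $\eta_n=\langle A_nx_n\,|\,x_n\rangle$ and $r_n=\sum_k\|Q_kx_n\|^2$. We have $\gamma_n\geqslant1$, $\gamma_n\|A_nx_n\|^2\leqslant\eta_n$, and $\gamma_n\eta_n\leqslant\|x_n\|^2$. Hence

$$\|x_{n+1}\|^2\leqslant\|x_n\|^2-\lambda_n(2-\lambda_n)\gamma_n\eta_n,\qquad\|\Delta_n\|^2\leqslant\rho^2\gamma_n\eta_n.$$

Thus $(\|x_n\|^2)$ is a nonnegative supermartingale, and $\mu\sum_n\mathsf E(\gamma_n\eta_n)\leqslant\|x_0\|^2$. Since $\mathsf Er_n=p\,\mathsf E\eta_n$, we obtain $\sum_nr_n<+\infty$ a.s. Every weak cluster point therefore lies in $Z$, and the first claims follow.

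If $M=1$, then $L_n\equiv1$, so it remains to treat $\Lambda<+\infty$. By Cauchy–Schwarz,

$$\big|\|x_n\|^2-\langle x_0\,|\,x_n\rangle\big|\leqslant\rho\Lambda\sum_{l<n}\sqrt{\eta_lr_n}\leqslant\rho\Lambda\Big(nr_n\sum_l\eta_l\Big)^{1/2}.$$

As $\liminf nr_n=0$ and $\langle x_0\,|\,x_n\rangle\to0$, the limit of $\|x_n\|$ is 0. ∎

### D. Literature comparison

- Products of projectors onto finitely many subspaces converge weakly in any order [1], and strongly in periodic [6] and quasi-periodic [14] orders. Paszkiewicz [13] found five subspaces and an order for which norm convergence fails, and Kopecká and Müller [9] reduced the number to three; see also [10]. In these examples the order is tailored to the subspaces. In Theorem 3, one family of subspaces defeats almost every sequence of blocks.
- Hundal's example [7] concerns alternating projections onto a hyperplane and a convex cone, and it relies on nonlinearity.
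- Jin, Lu, and Zhang [8, Theorem 3.2] prove mean-square norm convergence for a class of methods that includes (2) with $\lambda_n\equiv1$, provided that the step size is truncated at a constant. Corollary 4 shows that this truncation cannot be removed.
- Algorithm 2 descends from the deterministic method of [2]. Madariaga [11] obtains a strongly convergent stochastic method by adding Haugazeau steps. Theorem 3 shows that some modification is needed even for Problem 1.

We know of no earlier example with finitely many subspaces in which norm convergence fails almost surely under independent sampling.

The construction borrows three ideas. The first is to chain quarter turns along an orthonormal sequence, treating odd and even turns separately [9], [10], [13]. The second is the sine–cosine form of a pair of subspaces [5]. The third, familiar from complexity lower bounds [12], is that $n$ iterations produce a polynomial of degree $O(n)$ whose value at the origin is fixed.

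## III. Construction and proofs

The eighteen subspaces form nine pairs. Six *working* pairs carry a product of projectors that does not converge in norm. They do so at such small angles that a factor of the product is applied only when $L_n$ is very large.

Since $L_n$ is a single scalar shared by all coordinates, a tiny auxiliary component of $x_n$, called a *shield*, can hold it down. Three *erasing* pairs switch the shields on and off. The randomness of the blocks ensures that each switch occurs within a prescribed time window, so the factors are applied in the required order.

### A. Quarter turns and erasers

**Lemma 6** *For every $\varepsilon>0$, there exist a Euclidean space $E$, orthonormal vectors $u,v\in E$, three projectors on $E$, and a finite product $W$ of these projectors such that $\|Wv-u\|\leqslant\varepsilon$.*

*Proof.* The same statement in an infinite-dimensional Hilbert space is contained in [10, Lemma 2.3]. Consider the finitely many vectors obtained by applying the factors of $W$ successively to $v$. Replace each of the three subspaces by the span of those vectors that its projector produced. This leaves the orbit unchanged. Let $E$ be the span of the orbit, $u$, and $v$. ∎

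We next build projectors that barely move a given vector, although some product of them is exactly zero. Let $V=F_0\oplus F_7\oplus F_8\oplus F_9$, where $F_0$ has an orthonormal basis $(g_0,\dots,g_9)$ and, for $m\in\{7,8,9\}$, $J_m\colon F_0\to F_m$ is a surjective linear isometry. For $\alpha\in\mathbb R$, set

$$
\begin{aligned}
h&=(\cos\alpha)g_0+(\sin\alpha)g_7,&h'&=(\sin\alpha)g_0-(\cos\alpha)g_7,\\
w_\pm&=(\cos2\alpha)h\pm(\sin2\alpha)g_8,&w'_\pm&=(\cos\alpha)g_9\pm(\sin\alpha)h'.
\end{aligned}
$$

Let $Y_7$, $Y_8$, and $Y_9$ be the projectors of $F_0$ onto $\mathbb Rg_0$, $\operatorname{span}\{w_+,w'_+\}$, and $\operatorname{span}\{w_-,w'_-\}$, respectively. For $m\in\{7,8,9\}$, let $q_{m,\pm}(\alpha)$ be the projector of $V$ onto

$$\{\xi\pm J_m\xi\mid\xi\in\ker Y_m\}\oplus J_m(\operatorname{ran}Y_m).\tag{3}$$

An angle $\alpha\in\,]0,\pi/8[$ is *erasable* if some finite product of the six operators $\mathrm{Id}-q_{m,\pm}(\alpha)$ is zero.

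**Lemma 7** *Let $m\in\{7,8,9\}$. The following hold:*

1. *The entries of $q_{m,\pm}(\alpha)$ are trigonometric polynomials in $\alpha$ of degree at most 6, and $\|q_{m,\pm}(\alpha)g_0\|\leqslant3|\alpha|$.*
2. *Every $w\in\operatorname{ran}q_{m,\pm}(\alpha)$ lies in $F_0\oplus F_m$, and its $F_m$-component has norm at least $\|w\|/\sqrt2$.*
3. *The span $V_0$ of $g_0,g_7,g_8,g_9$ and of their images under $J_7,J_8,J_9$ is invariant under $q_{m,\pm}(\alpha)$.*
4. *$T_m=(\mathrm{Id}-q_{m,+}(\alpha))(\mathrm{Id}-q_{m,-}(\alpha))$ acts as $Y_m$ on $F_0$, as $0$ on $F_m$, and as the identity on the other two summands.*
5. *There are arbitrarily small erasable angles.*

*Proof.* We have

$$q_{m,\pm}=\tfrac12(\mathrm{Id}\pm J_m)(\mathrm{Id}-Y_m)(\mathrm{Id}\pm J_m)^*+J_mY_mJ_m^*.$$

Moreover, $w_\pm$ and $w'_\pm$ have degree at most 3, and $\|g_0-w_\pm\|\leqslant3|\alpha|$. This gives 1–3. The two projectors $q_{m,\pm}$ commute and their ranges span $\ker Y_m\oplus F_m$, which gives 4.

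For $r\geqslant1$, the product $T_7(T_8T_9)^rT_7$ vanishes on $F_7\oplus F_8\oplus F_9$. On $F_0$ it equals $\phi_r(\alpha)Y_7$, where $\phi_r(\alpha)=\langle g_0\,|\,(Y_8Y_9)^rg_0\rangle$. The vectors $w_\pm$ are orthogonal to both $w'_+$ and $w'_-$, while $\langle w_+\,|\,w_-\rangle=\cos4\alpha$ and $\langle w'_+\,|\,w'_-\rangle=\cos2\alpha$. Hence

$$\phi_r(\alpha)=\cos^2\alpha\,\cos^22\alpha\,(\cos4\alpha)^{2r-1}-\sin^4\alpha\,(\cos2\alpha)^{2r-1}.$$

Fix $\alpha_0\in\,]0,\pi/8[$. Then $\phi_r(0)=1$ and, for $r$ large, $\phi_r(\alpha_0)<0$. So $\phi_r$ has a zero in $]0,\alpha_0[$. ∎

For every finite set $\mathcal A$ of erasable angles, we fix an *erasing word*. This is a finite list of indices in $\{7,8,9\}\times\{\pm\}$, ending with $(7,-),(7,+)$, such that applying the operators $\mathrm{Id}-q_k(\alpha)$ in that order gives zero for every $\alpha\in\mathcal A$. Such a word is obtained by concatenation.

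### B. The eighteen subspaces

The following data will be chosen in Section III-D:

- a Hilbert space $K$ with a countable orthonormal basis;
- an erasable angle $\alpha_e$ for each basis vector $e$;
- self-adjoint operators $\Phi_1,\dots,\Phi_6$ on $K$ with spectra in $[0,\pi/8]$.

Set

$$\mathcal H=(K\otimes V)\oplus H_7\oplus H_8\oplus H_9,\qquad H_m=L^2([0,2\pi];\mathbb R^2).$$

For $x\in\mathcal H$, we write $x^l\otimes g_l$ for its component in $K\otimes g_l$. The subspaces are $C_k=\ker Q_k$, for $k\in\{1,\dots,9\}\times\{\pm\}$, where the projectors $Q_k$ are defined as follows.

*Working pairs* ($1\leqslant m\leqslant6$). We set

$$Q_{m,\pm}x=(\sin\Phi_m)r_\pm\otimes g_0\pm(\cos\Phi_m)r_\pm\otimes g_m,\quad\text{where }\ r_\pm=(\sin\Phi_m)x^0\pm(\cos\Phi_m)x^m.\tag{4}$$

*Erasing pairs* ($7\leqslant m\leqslant9$). On each fiber $e\otimes V$, $Q_{m,\pm}$ acts as $q_{m,\pm}(\alpha_e)$. On $H_m$, it projects the value at each $\omega$ onto the line $\mathbb R(\sin\omega,\pm\cos\omega)$. It vanishes on the other two $L^2$ summands.

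The *residual* of pair $m$ is $\operatorname{res}_m(x)=\|Q_{m,+}x\|^2+\|Q_{m,-}x\|^2$. For a working pair, (4) yields

$$\operatorname{res}_m(x)\geqslant2\|(\sin\Phi_m)x^0\|^2.\tag{5}$$

The extrapolated step of pair $m$ is

$$G_mx=x-\frac{\operatorname{res}_m(x)}{\|(Q_{m,+}+Q_{m,-})x\|^2}(Q_{m,+}+Q_{m,-})x,$$

with $G_mx=x$ if $\operatorname{res}_m(x)=0$.

A *path* is any sequence in $\mathcal H$ of the form

$$x_{n+1}=x_n-\sum_kt_{k,n}Q_kx_n,\qquad t_{k,n}\geqslant0.\tag{6}$$

It is *$M$-balanced* if, for each $n$, the ratio of any two nonzero coefficients $t_{k,n}$ is at most $M$. Every realization of Algorithm 2 is an $M$-balanced path.

A path *executes* a word if, in consecutive iterations, the coefficient of the current letter is 1 and all others are 0. Executing the erasing word of $\mathcal A$ annihilates every fiber whose angle is in $\mathcal A$. By Lemma 7(4), it also leaves $x^1=\dots=x^6=0$.

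The next lemma explains why lower bounds on residuals are useful.

**Lemma 8** *Consider an $M$-balanced path bounded in norm by $R$. Let $n\in\mathbb N$ and $\kappa\in\,]0,1]$. Let $\mathcal M\supset\{7,8,9\}$ be a set of pairs such that $\operatorname{res}_m(x_n)\geqslant\kappa$ for every $m\in\mathcal M$. Then, for every $k\in\mathcal M\times\{\pm\}$, the component of $t_{k,n}Q_kx_n$ in $K\otimes V$ has norm at most $(16R+2MR^3)/\kappa$.*

*Proof.* Suppose first that both coefficients of some pair in $\mathcal M$ are nonzero. Then

$$\frac\kappa M\max_kt_{k,n}\leqslant\sum_kt_{k,n}\|Q_kx_n\|^2=-\langle x_n\,|\,\Delta_n\rangle\leqslant2R^2,$$

and the claim follows.

Otherwise, each pair in $\mathcal M$ contributes at most one term to (6). Consider the components of these terms in $K\otimes V$. The term of an erasing pair $m$ is the only one with a component in $K\otimes F_m$. By Lemma 7(2), its norm is at most $\sqrt2\|\Delta_n\|\leqslant2\sqrt2R$.

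For a working pair $m\in\mathcal M$, only its own term and the three erasing terms can have components in $K\otimes g_m$. Since $\cos\Phi_m\geqslant\mathrm{Id}/\sqrt2$, its term has norm at most $\sqrt2(2R+6\sqrt2R)\leqslant16R$. ∎

### C. Shields

A *shield* is a finite-dimensional summand of $K$, together with an initial vector. It is specified by:

- a set of working pairs to which it is *attached*;
- integers $0\leqslant a\leqslant b$ and an amplitude $\nu>0$;
- a *mask* $\mathcal A$, which is either empty or a set of $12a+1$ erasable angles;
- a *core* $\mathcal O$, which is a set of $24b+1$ erasable angles.

The shield is an orthogonal sum of cells, one for each $\omega\in\mathcal O$. The cell of $\omega$ has a basis vector $e_\star$ with angle $\omega$ and, for each $\alpha\in\mathcal A$, a basis vector $e_\alpha$ with angle $\alpha$. Let $\mathbf 1$ be the sum of these basis vectors. On the cell, $\Phi_m=\omega\operatorname{proj}_{\mathbb R\mathbf 1}$ if the shield is attached to $m$, and $\Phi_m=0$ otherwise. The initial vector of the cell is

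$$\nu\Big(e_\star-\sum_{\alpha\in\mathcal A}\ell_\alpha(\omega)e_\alpha\Big)\otimes g_0,\tag{7}$$

where $(\ell_\alpha)_{\alpha\in\mathcal A}$ is the Lagrange basis for trigonometric interpolation of degree $6a$ at the nodes $\mathcal A$.

**Lemma 9** *For every shield there exists $\kappa>0$, depending only on that shield, such that the following hold for every path whose initial component in the shield is given by (7).*

1. *If $\mathcal A\neq\varnothing$ and $n\leqslant a$, then $\Phi_mx_n^0$ has no component in the shield, for every $m\leqslant6$.*
2. *Suppose that $n\leqslant b$, and that either $\mathcal A=\varnothing$ or the erasing word of $\mathcal A$ has been executed before iteration $n$. Then $\operatorname{res}_m(x_n)\geqslant\kappa$ for every attached pair $m$.*

*Proof.* The tensor product of a cell with $V$ reduces every $Q_k$. We fix the coefficients $t_{k,n}$ of the path, so that each cell evolves linearly on its own.

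1: Define $\pi_0(\alpha)=g_0$ and $\pi_{n+1}(\alpha)=\pi_n(\alpha)-\sum_kt_{k,n}q_k(\alpha)\pi_n(\alpha)$, where the sum runs over the erasing indices. By Lemma 7, $\pi_n$ is a $V_0$-valued trigonometric polynomial of degree at most $6n$. We claim that, for $n\leqslant a$, the state of the cell of $\omega$ is

$$\nu\Big(e_\star\otimes\pi_n(\omega)-\sum_{\alpha\in\mathcal A}\ell_\alpha(\omega)\,e_\alpha\otimes\pi_n(\alpha)\Big).\tag{8}$$

This is true for $n=0$. If it holds at some $n\leqslant a$, then the state has no component along $g_1,\dots,g_6$. It is also orthogonal to $\mathbf 1\otimes g_0$, because interpolation reproduces $\pi_n$ exactly. Hence all the working projectors vanish on it, and (8) holds at $n+1$. Orthogonality to $\mathbf 1\otimes g_0$ gives the assertion.

2: Run the recursion of a cell from (7), with the same coefficients, for an arbitrary real $\omega$. Let $\varphi(\omega)$ be the scalar product of its state at time $n$ with $\mathbf 1\otimes g_0$. All the projectors on the cell have entries of degree at most 6 in $\omega$. Thus $\varphi$ is a trigonometric polynomial of degree at most $6a+6n\leqslant12b$.

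At $\omega=0$, every $\Phi_m$ vanishes on the cell, so its fibers evolve separately. The vector $e_\star\otimes g_0$ is then annihilated by every $Q_k$ and never moves. The mask fibers are set to zero by the erasing word and stay zero. Therefore $\varphi(0)=\nu$.

By (5), for every attached $m$,

$$\operatorname{res}_m(x_n)\geqslant\frac2{|\mathcal A|+1}\sum_{\omega\in\mathcal O}\varphi(\omega)^2\sin^2\omega.$$

The right-hand side is a positive definite quadratic form on the trigonometric polynomials of degree at most $12b$. Let $\kappa$ be its minimum subject to $\varphi(0)=\nu$. ∎

### D. Assembly

*Quarter turns.* Set $\varepsilon_j=16^{-j}$ for $j\in\mathbb N$. Set $\mathcal M_j=\{1,2,3\}$ if $j$ is even, and $\mathcal M_j=\{4,5,6\}$ if $j$ is odd. Lemma 6 provides a Euclidean space $E_j$, orthonormal vectors $u_j,u_{j+1}\in E_j$, projectors $(P_{j,m})_{m\in\mathcal M_j}$ on $E_j$, and a product $W_j$ of these projectors such that $\|W_ju_{j+1}-u_j\|\leqslant\varepsilon_j$.

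Complete $\{u_j,u_{j+1}\}$ to an orthonormal basis of $E_j$. Place all the $E_j$ in one Hilbert space, so that $E_j$ and $E_{j+1}$ share the basis vector $u_{j+1}$ and all the basis vectors are otherwise distinct and orthogonal. In particular, $E_j\perp E_l$ when $|j-l|\geqslant2$. Set $N_{j,m}=\mathrm{Id}_{E_j}-P_{j,m}$, extended by zero on $E_j^\perp$.

Number the factors of all the products consecutively, so that

$$W_j=P_{j,m_{i_j}}P_{j,m_{i_j+1}}\cdots P_{j,m_{i_{j+1}-1}},\qquad0=i_0<i_1<\cdots.$$

The factor numbered $i$ will be handled during *stage* $i$, which consists of the iterations in $[n_i,n_{i+1}[$. The stages $i_j,\dots,i_{j+1}-1$ form *epoch* $j$, which starts at time $\tau_j=n_{i_j}$.

*Times, shields, and angles.* An interval of integers is *$i$-long* for a word of length $l$ if it contains $(i+1)^{l+2}$ disjoint runs of $l+1$ consecutive integers. Start with $n_0=a_0=0$ and $\mathcal A_0=\varnothing$. For $i=0,1,\dots$, proceed as follows.

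1. Let $\mathcal B_i$ be the finite set of all the erasable angles chosen so far. Choose $a_{i+1}$ so that $[n_i,a_{i+1}[$ is $i$-long for the erasing word of $\mathcal B_i$.
2. Choose a set $\mathcal A_{i+1}$ of $12a_{i+1}+1$ erasable angles. Choose $n_{i+1}$ so that $[a_{i+1},n_{i+1}[$ is $i$-long for the erasing word of $\mathcal A_{i+1}$.
3. Create a shield $S_i$ attached to $\{1,\dots,6\}\smallsetminus\{m_i\}$, with $a=a_i$, $b=n_{i+1}$, mask $\mathcal A_i$, and any core.
4. If $i$ is the last stage of an epoch $j$, let $\kappa_j\in\,]0,1]$ be a lower bound for the constants of Lemma 9 of all the shields created so far. Require also that
$$\kappa_j\leqslant2\int_0^{2\pi}\varphi(\omega)^2\sin^2\omega\,d\omega\tag{9}$$
for every trigonometric polynomial $\varphi$ of degree at most $3\tau_{j+1}$ with $\varphi(0)=1$. Choose an erasable angle $\theta_j$, smaller than $\theta_{j-1}$ if $j\geqslant1$, such that
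$$\tau_{j+1}\theta_j\leqslant\varepsilon_j\kappa_j.\tag{10}$$
Then create a shield $S'_j$ attached to $\mathcal M_{j+1}$, with $a=0$, $b=\tau_{j+1}$, an empty mask, and a core contained in $]0,\theta_j]$.

All these choices are possible by Lemma 7(5). The amplitude of each shield is fixed when it is created, in such a way that the initial vector of the $l$th shield has norm at most $2^{-l}$.

*Tracks.* For each integer $c\geqslant1$, *track* $c$ is a separate copy of the closed span of $(E_j)_{j\geqslant c}$. In it, the basis vectors of $E_j$ other than $u_{j+1}$ receive the angle $\theta_j$, and

$$\Phi_m=\sum_{j\geqslant c,\ m\in\mathcal M_j}\theta_{j+1}N_{j,m}.\tag{11}$$

The terms of this sum act on mutually orthogonal spaces. The initial vector of track $c$ is $2^{-c}u_c\otimes g_0$.

*Starting points.* Let $K$ be the orthogonal sum of all the tracks and shields. Let $z\in\mathcal H$ be the sum of their initial vectors and of the constant function $(1,0)$ in each of $H_7$, $H_8$, and $H_9$. Let $\mathcal D$ be the set of points $z+y$, where $y$ has finitely many nonzero fibers in $K\otimes V$ and its three $L^2$ components are trigonometric polynomials vanishing at 0. Then $\mathcal D$ is dense in $\mathcal H$.

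### E. Behavior of the paths

A path is *on schedule at stage* $i$ if both of the following occur.

- Within $[n_i,a_{i+1}[$, it executes the erasing word of $\mathcal B_i$, immediately followed by an iteration $n^*$ with $x_{n^*+1}=G_{m_i}x_{n^*}$.
- Within $[a_{i+1},n_{i+1}[$, it executes the erasing word of $\mathcal A_{i+1}$.

**Proposition 10** *Let $(x_n)$ be a bounded $M$-balanced path such that $x_0\in\mathcal D$ and $\sum_n\|\Delta_n\|^2<+\infty$. If it is on schedule at all but finitely many stages, then it does not converge in norm.*

*Proof.* Set $R=\sup_n\|x_n\|$. The letter $\Gamma$ denotes constants that depend only on $M$, $R$, and $\sum_n\|\Delta_n\|^2$. Take any $c\geqslant1$ so large that:

- the path is on schedule from stage $i_c-1$ onward;
- $x_0$ agrees with $z$ on track $c$, on $S'_{c-1}$, and on every $S_i$ with $i\geqslant i_c$;
- the $L^2$ components of $x_0$ have degree at most $\tau_c$.

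Unless stated otherwise, $E_j$ and $u_j$ now refer to track $c$. For $j\geqslant c$, set $\sigma_j=\langle x^0_{\tau_j}\,|\,u_j\rangle$. We show that $\sigma_j$ stays close to $2^{-c}$.

*Step 1: Two preliminary bounds.* Let $j\geqslant c$, $m\in\{7,8,9\}$, and $n\leqslant\tau_{j+1}$. The component of $x_n$ in $H_m$ is a trigonometric polynomial of degree at most $\tau_c+2n\leqslant3\tau_{j+1}$. Its value at 0 is still $(1,0)$. Applying (9) to its first coordinate gives

$$\operatorname{res}_m(x_n)\geqslant\kappa_j.\tag{12}$$

Next, the basis vectors of $E_j$ have angles at most $\theta_j$. By (11), $E_j$ also lies in the spectral subspace of each $\Phi_m$ associated with $[0,\theta_j]$. Lemma 7(1) and (4) then give $\|Q_k(\xi\otimes g_0)\|\leqslant3\theta_j\|\xi\|$ for every $k$ and every $\xi\in E_j$. Consequently,

$$|\langle t_{k,n}Q_kx_n\,|\,\xi\otimes g_0\rangle|\leqslant3\theta_j\|\xi\|\,\big\|\operatorname{proj}_{K\otimes V}(t_{k,n}Q_kx_n)\big\|.\tag{13}$$

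*Step 2: Before epoch $c$.* For $n<\tau_c$, the shield $S'_{c-1}$ and (12) show that the pairs in $\mathcal M_c\cup\{7,8,9\}$ have residuals at least $\kappa_c$. The projectors of the other three pairs annihilate $u_c\otimes g_0$, because the sum (11) starts at $j=c$. Lemma 8, (13), and (10) yield

$$|\sigma_c-2^{-c}|\leqslant\Gamma\tau_c\theta_c/\kappa_c\leqslant\Gamma\varepsilon_c.\tag{14}$$

*Step 3: During a stage, only one pair acts appreciably.* Fix an epoch $j\geqslant c$, and let $s_n$ be the component of $x_n^0$ in $E_j$. Let $i$ be a stage of this epoch, and write $m=m_i$ and $N=N_{j,m}$. For $n\in[n_i,n_{i+1}[$, the shield $S_i$ and (12) show that all pairs other than $m$ have residuals at least $\kappa_j$. By Lemma 8 and (13), their sixteen terms in (6) change $s_n$ by at most $\Gamma\theta_j/\kappa_j$.

The remaining part of (6) is $w=t_+Q_{m,+}x_n+t_-Q_{m,-}x_n$, where $t_\pm=t_{(m,\pm),n}$. It lies in $K\otimes V$, and $\|w\|\leqslant\Gamma/\kappa_j$ by Lemma 8 and the bound $\|\Delta_n\|\leqslant2R$. By (4),

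$$w^0=(\sin\Phi_m)(t_+r_++t_-r_-),\qquad w^m=(\cos\Phi_m)(t_+r_+-t_-r_-).$$

Since $r_++r_-=2(\sin\Phi_m)x_n^0$, it follows that, when $t_++t_->0$,

$$w^0=\frac{4t_+t_-}{t_++t_-}(\sin^2\Phi_m)x_n^0+\frac{t_+-t_-}{t_++t_-}(\tan\Phi_m)w^m.$$

The space $E_j$ reduces $\Phi_m$, which equals $\theta_{j+1}N$ on it. Hence the $E_j$-component of the first term is a nonnegative multiple of $Ns_n$, and that of the second has norm at most $\Gamma\theta_j/\kappa_j$. Altogether,

$$s_{n+1}=s_n-\psi_nNs_n+\delta_n,\qquad\psi_n\geqslant0,\qquad\|\delta_n\|\leqslant\Gamma\theta_j/\kappa_j.\tag{15}$$

By (10), the sum of $\|\delta_n\|$ over the whole epoch is at most $\Gamma\varepsilon_j$.

*Step 4: The scheduled extrapolation controls $Ns_n$.* Let $n^*$ be the scheduled iteration of stage $i$, and set $\xi=x^0_{n^*}$. We claim that $\xi$ lies in the spectral subspace of $\Phi_m$ associated with $[0,\theta_{j+1}]$. We check each kind of summand of $K$.

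- In every track, the spaces $E_l$ with $l\leqslant j-2$ have just been erased, since $\theta_0,\dots,\theta_{j-1}\in\mathcal B_i$. The other terms of (11) have $l\geqslant j$, so their coefficients are at most $\theta_{j+1}$.
- The shields $S_l$ with $l<i$ have just been erased, and $S_i$ is not attached to $m$. For $l>i$, we have $n^*<a_l$, so Lemma 9(1) applies to $S_l$.
- The shields $S'_l$ with $l<j$ have just been erased, and $S'_j$ is not attached to $m$. For $l>j$, the core of $S'_l$ lies in $]0,\theta_{j+1}]$.

This proves the claim. Set $\Sigma=\sin^2\Phi_m$. If $\Sigma\xi=0$, then $Ns_{n^*}=0$. Otherwise, since $x^m_{n^*}=0$,

$$\Delta_{n^*}=-\frac{\langle\Sigma\xi\,|\,\xi\rangle}{\|\Sigma\xi\|^2}\,\Sigma\xi\otimes g_0.$$

By the claim, the quotient is at least $1/\sin^2\theta_{j+1}$. The $E_j$-component of $\Sigma\xi$ is $(\sin^2\theta_{j+1})Ns_{n^*}$. In both cases, therefore, $\|Ns_{n^*}\|\leqslant\|\Delta_{n^*}\|$.

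Throughout the stage, (15) gives $\langle Ns_n\,|\,s_{n+1}-s_n\rangle\leqslant R\|\delta_n\|$, and hence

$$\|Ns_{n+1}\|^2\leqslant\|Ns_n\|^2+2R\|\delta_n\|+\|\Delta_n\|^2.$$

Summing from $n^*$ to the end of the stage, we obtain

$$\|N_{j,m_i}s_{n_{i+1}}\|^2\leqslant2\sum_{n=n_i}^{n_{i+1}-1}\big(\|\Delta_n\|^2+R\|\delta_n\|\big).\tag{16}$$

*Step 5: An epoch performs a quarter turn.* Set $y_{i_{j+1}}=u_{j+1}$ and, going backward, $y_i=P_{j,m_i}y_{i+1}$ for $i_j\leqslant i<i_{j+1}$. Then $y_{i_j}=W_ju_{j+1}$, and Pythagoras' theorem gives

$$\sum_i\|y_{i+1}-y_i\|^2=1-\|W_ju_{j+1}\|^2\leqslant2\varepsilon_j.\tag{17}$$

We have $N_{j,m_i}y_i=0$ and $y_{i+1}-y_i\in\operatorname{ran}N_{j,m_i}$. Thus (15) implies that

$$\big|\langle s_{n_{i+1}}\,|\,y_{i+1}\rangle-\langle s_{n_i}\,|\,y_i\rangle\big|\leqslant\|N_{j,m_i}s_{n_{i+1}}\|\,\|y_{i+1}-y_i\|+\sum_{n=n_i}^{n_{i+1}-1}\|\delta_n\|.$$

Sum over the stages of the epoch. By Cauchy–Schwarz, (16), (17), and $\|y_{i_j}-u_j\|\leqslant\varepsilon_j$,

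$$|\sigma_{j+1}-\sigma_j|\leqslant\Gamma\sqrt{\varepsilon_j}=\Gamma4^{-j}.\tag{18}$$

Combining (14) and (18) gives $\sigma_j\geqslant2^{-c}-\Gamma4^{-c}$ for every $j\geqslant c$. As $\Gamma$ does not depend on $c$, this bound is positive when $c$ is large. On the other hand, $(u_j\otimes g_0)_{j\geqslant c}$ is orthonormal, so norm convergence of $(x_n)$ would force $\sigma_j\to0$. ∎

### F. Proofs of the main results

*Proof of Theorem 3.* Run Algorithm 2 in $\mathcal H$ from $x_0\in\mathcal D$, and set $\zeta=18^{-M}\mathsf P[\lambda=1]>0$. Drawing the block $(k,\dots,k)$ together with $\lambda_n=1$ executes the letter $k$. Right after an erasing word, we have $Q_{7,+}x_n=0$. At that moment, the block

$$\big((m,+),(m,-),(7,+),\dots,(7,+)\big),$$

with $M-2$ copies of $(7,+)$ and with $\lambda_n=1$, produces $x_{n+1}=G_mx_n$. Each of these draws has probability $\zeta$, independently of the past.

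Suppose that $i+1\geqslant1/\zeta$, and consider an interval which is $i$-long for a word of length $l$. A prescribed list of at most $l+1$ such draws fails to occur in it with probability at most

$$\big(1-\zeta^{l+1}\big)^{(i+1)^{l+2}}\leqslant e^{-(i+1)}.$$

By the Borel–Cantelli lemma, the path is almost surely on schedule at all but finitely many stages.

Let $Z_0$ be the intersection of the eighteen subspaces of $\mathcal H$. The space $Z_0^\perp$ contains the range of every $Q_k$. Hence $\tilde x_n=\operatorname{proj}_{Z_0^\perp}x_n$ differs from $x_n$ by a constant vector. Moreover, $(\tilde x_n)$ is generated by Algorithm 2 in $Z_0^\perp$ with the subspaces $C_k\cap Z_0^\perp$, whose intersection is $\{0\}$.

By Proposition 5 with $\Lambda=+\infty$, almost surely $\tilde x_n\rightharpoonup0$, $(\|\tilde x_n\|)$ converges, and $\sum_n\|\Delta_n\|^2<+\infty$. Proposition 10 therefore applies to $(x_n)$, and it follows that $\lim\|\tilde x_n\|>0$ almost surely.

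In particular, the separable space $Z_0^\perp$ is infinite-dimensional, so we may identify it with $H$. The set $D=\operatorname{proj}_{Z_0^\perp}(\mathcal D)$ is dense in it. Neither $D$ nor the subspaces depend on $M$ or $\lambda$. ∎

*Proof of Corollary 4.* Take as operators $B_k$ the restrictions to $Z_0^\perp$ of the six erasing projectors $Q_{m,\pm}$ and of the six operators $(Q_{m,+}+Q_{m,-})^{1/2}$, $1\leqslant m\leqslant6$. Then (2) is Algorithm 2 with $M=2$, except that the block is drawn uniformly from twelve possibilities: $(k,k)$ with $k$ an erasing index, or $((m,+),(m,-))$ with $m\leqslant6$.

The proof of Proposition 5 applies with $\mathsf Er_n\leqslant24\,\mathsf E\eta_n$. The twelve blocks are exactly those needed to stay on schedule, so the preceding proof applies with $\zeta=\mathsf P[\lambda=1]/12$. ∎

## IV. Conclusion

Independent sampling makes projections onto finitely many subspaces converge in norm, but it no longer does so once the projections are extrapolated. The convergence theorem of [3] therefore has no general counterpart in the norm topology of a Hilbert space, even for linear problems. For such problems, a constant cap on the extrapolation parameter is a sufficient remedy.

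We have not tried to minimize the number of subspaces. The construction also relies on occasional unrelaxed steps, so it leaves open the case of relaxation laws with no atom at 1, such as $\lambda\equiv1.9$ or $\lambda\sim\text{uniform}([1.5,2.3])$.
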